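# A Dichotomy for Linear Arrangement on Hereditary Twin-Closed Classes Omitting a Path and a Co-Chain Graph, and NP-Completeness of Cutwidth on Interval Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the *Linear Arrangement* Problem (LAP) on graph classes closed under deleting vertices and adding true twins. We prove that either LAP is polynomial on such a class, or the class contains one of ten explicit families. Two of these, the paths and the co-chain graphs, consist of unit interval graphs. Each of the other eight makes LAP NP-complete. This determines the complexity of LAP on every such class which omits some path and some co-chain graph. It also shows that LAP is NP-complete on unit circular-arc graphs. We then turn to the bottleneck version of LAP, and prove that *Cutwidth* is NP-complete on interval graphs, even when any two intervals are nested or disjoint.**

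## I. Introduction

Number the vertices of a graph $G=(X,E)$ by a bijection $\varphi:X\to\{1,\dots,|X|\}$. In the *Linear Arrangement* Problem (LAP), the quantity to minimize is

$$f(G,\varphi)=\sum_{xy\in E}|\varphi(x)-\varphi(y)|.$$

It is also the sum, over all prefixes of the numbering, of the number of edges leaving the prefix. Replacing this sum by a maximum gives the *Cutwidth* Problem.

LAP is NP-complete on general graphs [10], interval graphs [5] and co-bipartite graphs [6]. It is polynomial on trees [4] and on unit interval graphs [17, 18]. Cutwidth is NP-complete on split graphs and polynomial on threshold graphs [12]. Its complexity on interval graphs was left open in [12], and we know of no later solution. The closest recent hardness result is W[1]-hardness for the parameter twin cover [13].

Quilliot and Rebaine [17] express $f$ as a count of vertex triples. Their count bounds LAP from below by one Max Cut problem per vertex, and this bound is attained on unit interval graphs. They propose extending the approach to chordal and circular graphs, and designing efficient exact algorithms. We use their count to study how far exact algorithms can go.

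Call a class *closed* if it is closed under deleting vertices and adding true twins. Unit interval, interval, circular-arc and chordal graphs all form closed classes, since a set may be repeated in an intersection model. Let $\kappa(G)$ be the vertex cover number of the graph obtained from $G$ by identifying true twins. Our results are the following.

1. On a closed class which omits some path and some co-chain graph, LAP is polynomial if $\kappa$ is bounded on the connected members, and NP-complete otherwise (Theorem 4). Paths and co-chain graphs are unit interval graphs. So, unless P = NP, a closed class can be tractable with $\kappa$ unbounded on its connected members only if it contains one of two specific families of unit interval graphs.
2. LAP is NP-complete on unit circular-arc graphs (Corollary 1).
3. Cutwidth is NP-complete on trivially perfect graphs, hence on interval graphs and on cographs (Theorem 5).

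Section II reformulates LAP with vertex weights. Section III gives the exact algorithm, and Section IV shows that ten families are unavoidable where it does not apply. Section V proves that eight of them are hard, and Section VI deduces the dichotomy. Section VII deals with Cutwidth.

## II. Notations, definitions, weighted reformulation

Graphs are finite and simple. Two vertices are *true twins* if they have the same closed neighbourhood. The *reduced graph* of $G$ keeps one vertex from each class of true twins. It has no true twins, and $\kappa(G)$ is its vertex cover number.

Given a graph $Q$ with positive integer weights $p$, the *blow-up* $Q[p]$ replaces each vertex $x$ by a clique of $p(x)$ true twins. A closed class containing $Q$ contains all blow-ups of all induced subgraphs of $Q$.

**The ten families.** For six families, the $k$-th member consists of a clique $\{u_1,\dots,u_k\}$ and further vertices $v_1,\dots,v_k$, as in Table 1.

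| $u_iv_j$ is an edge iff | the $v_j$ are independent | the $v_j$ form a clique |
|---|---|---|
| $i=j$ | thin spider | prism |
| $i\ne j$ | thick spider | cocktail party graph |
| $j\le i$ | half-split graph | half co-chain graph |

Table 1: Six of the ten families.

The other four are:

- the *path* on $k$ vertices;
- the *biclique* $K_{k,k}$;
- the *subdivided star*, with edges $hu_i$ and $u_iv_i$ for $1\le i\le k$;
- the *$P_3$-windmill*, made of $k$ disjoint three-vertex paths and one vertex adjacent to all the others.

In each family, every member is an induced subgraph of the next. A *co-chain graph* is an induced subgraph of a half co-chain graph. The eight families other than paths and half co-chain graphs are called *hard*.

**LAP reformulation.** We use the terminology of [17]. A *fork* is a triple of vertices inducing exactly two edges, and its *root* is their common end. An *anti-fork* is a triple inducing exactly one edge, and its *root* is its isolated vertex. In a linear ordering $\sigma$, a *break* is a pair made of an edge and a vertex lying between its ends.

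We say that $\sigma$ *violates* a fork if the root is not the middle one of its three vertices. It *violates* an anti-fork if the root is the middle one. A triangle or a violated triple contains exactly one break, and other triples contain none. This is the identity of [17]:

$$f(G,\sigma)=|E|+Tr(G)+\#\{\text{violated triples}\},\tag{E1}$$

where $Tr(G)$ is the number of triangles.

In a weighted graph $(Q,p)$, the weight of an edge, a triple or a break is the product of the weights of its vertices. We write $\mathrm{Viol}(\sigma)$ for the total weight of the violated triples. It differs from the total weight of the breaks by a constant.

The next lemma says that twins may be kept together. Statements of this kind are known [7, 11], and we include a proof.

**Lemma 1**: *Some optimal ordering of $G=Q[p]$ keeps each clique of the blow-up consecutive. The minimum of $f$ on $G$ is $|E|+Tr(G)+\min_\sigma \mathrm{Viol}(\sigma)$, where $\sigma$ ranges over the orderings of $Q$.*

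**Proof**: Take an optimal ordering with the fewest maximal runs of vertices from a common clique. Suppose that two successive runs of one clique, with union $Z$, are separated by a segment $M$. Redistribute $Z$ so that $j$ of its vertices lie just before $M$ and the others just after.

The number of violated triples with at most one vertex in $Z$ is affine in $j$. The number of the other violated triples is $j(|Z|-j)$ times the number of vertices of $M$ not adjacent to $Z$. By (E1), the cost is concave in $j$. So $j=0$ or $j=|Z|$ gives an optimal ordering with fewer runs, a contradiction.

When the cliques are consecutive, no violated triple meets a clique twice. The formula follows. □

**Conventions.** The symbol "const" denotes a quantity which is independent of the ordering and computable in polynomial time. For signs $s_i=\pm1$ and a symmetric array $\phi$, we have

$$4\!\!\sum_{i<j,\ s_i=s_j}\!\!\phi_{ij}=\mathrm{const}+\sum_{i,j}s_is_j\phi_{ij},\qquad 4\!\!\sum_{i<j,\ s_i\ne s_j}\!\!\phi_{ij}=\mathrm{const}-\sum_{i,j}s_is_j\phi_{ij}.\tag{E2}$$

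Our reductions use a scale parameter $N$. *Factors hidden in $O(\cdot)$ are independent of $N$ and bounded by fixed polynomials in the size of the source instance.* We take for $N$ a sufficiently large polynomial in that size. All weights, and hence the sizes of all blow-ups, are then polynomial.

## III. An exact algorithm for LAP

We group vertices by neighbourhood, as is done for ordinary vertex covers in [7].

**Theorem 1**: *For $k\ge1$, LAP can be solved in time $n^{O(k2^k)}$ on $n$-vertex graphs whose components all satisfy $\kappa\le k$.*

**Proof**: Separating the components lengthens no edge, so we may assume that $G$ is connected. Write $G=Q[p]$ with $Q$ reduced. Given an ordering of $Q$, lay out consecutive segments of lengths $p(x)$, with midpoints $t(x)$. By Lemma 1, it suffices to minimize

$$\sum_{xy\in E(Q)}p(x)p(y)\,|t(x)-t(y)|.$$

Find a vertex cover $S$ of $Q$ with $|S|\le k$, and try all its orderings. Each defines at most $k+1$ *slots* for the other vertices. The *type* of a vertex outside $S$ is its neighbourhood, so there are at most $2^k$ types.

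Fix an assignment of vertices to slots. This fixes the midpoints of $S$. The variable part of the cost is $\sum_{z\notin S}\lambda(z)p(z)t(z)$, where $\lambda(z)$ is the weight of the neighbours of $z$ on its left minus the weight of those on its right. This coefficient depends only on the type and the slot.

Exchanging $z$ with its successor $z'$ in a slot changes the cost by $p(z)p(z')(\lambda(z)-\lambda(z'))$. It is therefore optimal to sort each slot by nonincreasing $\lambda$, keeping each type together. For a consecutive group, $\sum p(z)t(z)$ is its total weight times its midpoint. So the resulting cost depends only on the total weight of each type in each slot.

For each type, subset-sum dynamic programming lists the at most $(n+1)^{k+1}$ attainable vectors of slot totals, with an assignment attaining each. We try all combinations of these vectors. □

## IV. Ten unavoidable families

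The argument below is in the spirit of the Ramsey-type descriptions of graph parameters in [14]. Besides Ramsey's theorem, it uses two published facts.

- **(F1)** [2] For every $t$, a 0/1 matrix with sufficiently many distinct rows has a $t\times t$ submatrix whose ones, after permuting rows and columns, lie exactly at the positions $i=j$, exactly at $i\neq j$, or exactly at $j\le i$.
- **(F2)** [8, 1] For all $k$ and $t$, a graph with a sufficiently long path has an induced path on $k$ vertices or a subgraph $K_{t,t}$, not necessarily induced.

**Theorem 2**: *If $\kappa$ is unbounded on the connected members of a closed class, then the class contains all members of one of the ten families.*

**Proof**: Suppose that, for some $k$, the class omits the $k$-th member of each family. Let $Q$ be a connected member without true twins. It suffices to bound the vertex cover number of $Q$ in terms of $k$.

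*Cliques are bounded.* The vertices of a clique have distinct neighbourhoods outside it. If the clique is large, (F1) gives many vertices $u_i$ inside and $v_i$ outside, with one of the three patterns of Table 1. By Ramsey's theorem, $k$ of the $v_i$ form a clique or an independent set. With the corresponding $u_i$, they induce an omitted graph.

*Paths are bounded.* Since cliques are bounded, Ramsey's theorem applied to both sides of a large subgraph $K_{t,t}$ would give an induced $K_{k,k}$. By (F2), all paths of $Q$ thus have at most $\ell=\ell(k)$ vertices.

Now take a depth-first search tree of $Q$. Every edge joins a vertex to one of its ancestors, so the vertices which have a child form a vertex cover. The depth is at most $\ell$. It remains to show that no vertex $h$ has $(\ell+1)k$ children which are not leaves.

Suppose that $h$ does. Let $S$ consist of $h$ and its ancestors, so that $|S|\le\ell$. The subtrees rooted at these children are connected, have at least two vertices, and have all their outside neighbours in $S$. For each such subtree $D$, there are two cases.

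*Case 1*: some $s\in S$ has both a neighbour and a non-neighbour in $D$. Then $D$ contains an edge with exactly one end adjacent to $s$.

*Case 2*: all vertices of $D$ have the same neighbours in $S$. Then they are all adjacent to $h$. Since $Q$ has no true twins, $D$ is not a clique. Being connected, it contains an induced three-vertex path.

Either $k$ subtrees fall in Case 1 with the same $s$, or $k$ subtrees fall in Case 2. We obtain the $k$-th subdivided star or the $k$-th $P_3$-windmill, a contradiction. □

## V. The eight hard families

**Theorem 3**: *LAP is NP-complete on every closed class which contains one of the eight hard families.*

Membership in NP is clear. By Lemma 1, it suffices to show that minimizing Viol is NP-hard on induced subgraphs of each family, with polynomial weights. All our reductions start from the following problem.

> ***Packing* Problem**: Given positive integers $w_1,\dots,w_r$ in unary (the *items*), with sum $mT$, decide whether they can be split into $m$ *bins* of sum $T$.

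It contains 3-Partition, so it is NP-complete [9]. By adding items of size $T$, each with a new bin, we may assume that $m$ is even and $m\ge4$. Encoding numbers by cliques balanced around a common neighbour is an idea also used in [13, 15].

### A. Bicliques

Take on one side $r$ vertices of weights $w_i$, and on the other $m-1$ *separators* of weight $T$. There are no anti-forks. Let $y_j$ be the weight of the items before the $j$-th separator, with $y_0=0$ and $y_m=mT$. The forks which are not violated have total weight

$$T\sum_{j=1}^{m-1}y_j(mT-y_j)+T^2\sum_{j=0}^{m-1}(y_{j+1}-y_j)\,j(m-1-j).$$

The second sum equals $\sum_{j=1}^{m-1}(2j-m)y_j$. Hence

$$\mathrm{Viol}=\mathrm{const}+T\sum_{j=1}^{m-1}(y_j-jT)^2.$$

The last sum can vanish if, and only if, a packing exists. □

### B. Half-Split Graphs

Let $d_2,\dots,d_k$ be the sequence which starts with $m/2$ and continues with the four terms $\ell,\ell,m,m$ for each $\ell\in\{1,\dots,m-1\}\setminus\{m/2\}$. We define nested sets of *pieces*:

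- $D_0$ has one piece of length $w_i$ for each item;
- $D_1$ adds two *guards*, both of length $g=mT+T\sum_jd_j$;
- for $j\ge2$, $D_j$ adds to $D_{j-1}$ one piece of length $2d_jT$.

Lay the pieces end to end in some order. We call the order *good* if every $D_j$ is consecutive and has its midpoint at a boundary between two pieces.

**Lemma 2**: *A good order exists if, and only if, a packing exists.*

**Proof**: Take a good order, with $D_0$ occupying $[0,mT]$. If both guards were on one side of $D_0$, the midpoint of $D_1$ would be interior to a guard. So they occupy $[-g,0]$ and $[mT,mT+g]$.

Passing from $D_{j-1}$ to $D_j$ moves the midpoint by $\pm d_jT$. By the choice of $g$, all midpoints lie in $(-g,mT+g)$. Since they are boundaries, they lie in $[0,mT]$.

In units of $T$, we get a walk in $[0,m]$ which starts at $m/2$. Up to reflection, its first step leads to $0$. From $0$, the steps $\ell,\ell$ lead to $\ell$ and then to $0$ or $2\ell$. A step of length $m$ is impossible from $2\ell\notin\{0,m\}$. So the four steps visit $\ell,0,m,0$. Every multiple of $T$ in $[0,mT]$ is therefore a boundary, which gives a packing.

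Conversely, list the items bin by bin, put a guard at each end, and add each further piece on the side prescribed by this walk. The order is good. □

Make each piece a vertex, with weight $N$ times its length. Add a clique $c_0,\dots,c_k$ of vertices of weight 1, and join $c_j$ to $D_j$. Since the $D_j$ are strictly nested, this is an induced subgraph of a half-split graph.

Triples with at least two clique vertices weigh $O(N)$ in total. By (E2), the triples made of $c_j$ and two pieces contribute

$$\mathrm{const}+N^2(\delta_j^2/4+\eta_j).$$

Here $\delta_j$ is the difference between the lengths of $D_j$ on the two sides of $c_j$. The integer $\eta_j\geq0$ comes from anti-forks. It vanishes exactly when no piece outside $D_j$ lies between $c_j$ and a piece of $D_j$.

If all $\delta_j$ and $\eta_j$ vanish, the pieces are in a good order. Conversely, inserting each $c_j$ at the midpoint of $D_j$ in a good order makes them vanish. So the minimum of Viol exceeds the sum of the above constants by $O(N)$ if a packing exists, and by at least $N^2/4$ otherwise. □

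### C. $P_3$-Windmills

For each pair $e=(i,j)$ of an item and a bin, set $c_e=w_i$, $\lambda_e=i$ and $\mu_e=r+j$. For a set $J$ of pairs and an integer $t\ge1$, set

$$L_t=\sum_{e\in J,\ \lambda_e\ge t}c_e,\qquad M_t=\sum_{e\in J,\ \mu_e\ge t}c_e,$$

$$L_t^*=\sum_{i\ge t}w_i,\qquad M_t^*=T\cdot\#\{j:\ r+j\ge t\}.$$

The set $J$ describes a packing exactly when the integer

$$D(J)=\sum_t\big[(L_t-L_t^*)^2+(M_t-M_t^*)^2\big]$$

is zero. Put

$$\ell_e=\tfrac12c_e^2(\lambda_e+\mu_e)-c_e\Big(\sum_{t\le\lambda_e}L_t^*+\sum_{t\le\mu_e}M_t^*\Big),\qquad C_0=\tfrac12\sum_t\big[(L_t^*)^2+(M_t^*)^2\big].$$

Expanding the squares gives

$$\sum_{e\in J}\ell_e+\sum_{\{e,e'\}\subseteq J}c_ec_{e'}\big(\min(\lambda_e,\lambda_{e'})+\min(\mu_e,\mu_{e'})\big)=\tfrac12D(J)-C_0,\tag{E3}$$

where the second sum is over two-element subsets.

**Construction.** For each $e$, take a path $x_ez_ey_e$ with weights

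$$p(x_e)=c_e(\lambda_eN^5+N^4),\quad p(y_e)=c_e(\mu_eN^5-N^4),\quad p(z_e)=\Big\lfloor\frac{c_eN^7+\ell_eN^6}{p(x_e)}\Big\rfloor.$$

Then $0<p(z_e)=O(N^2)$. The lighter edge of the path is $x_ez_e$, with weight

$$g_e=c_eN^7+\ell_eN^6+O(N^5).$$

Add $\sum_ec_e(\lambda_e+\mu_e)$ *fillers* of weight $N^5$ and one *special* vertex of weight $2mTN^4$. Finally add a vertex $h$ of weight $N^6$, adjacent to all the others. The resulting graph $Q$ is an induced subgraph of a $P_3$-windmill.

Given an ordering, let $\Delta$ be the weight on the left of $h$ minus the weight on its right. Let *Cut* be the weight of the edges passing over $h$, and *Br* the weight of the breaks of $Q-h$. The violated triples containing $h$ correspond to the non-adjacent pairs lying on one side of $h$. By (E2), $\mathrm{Viol}=\mathrm{const}+\Psi$, where

$$\Psi=N^6(\Delta^2/4+\mathit{Cut})+\mathit{Br}.$$

We claim that a packing exists if, and only if, some ordering satisfies

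$$\Psi\le mTN^{13}+(\tfrac14-C_0)N^{12}.\tag{E4}$$

**From a packing to an ordering.** Let $J$ describe a packing. On the left of $h$, place the $x_e$, $e\in J$, with $\lambda_e$ nondecreasing away from $h$. On its right, place the consecutive pairs $z_ey_e$, $e\in J$, with $\mu_e$ nondecreasing away from $h$. Further right, place the other paths one after another in their natural order, and then the special vertex. For every $e$, put $c_e\lambda_e$ fillers at the end opposite to $x_e$, and $c_e\mu_e$ fillers at the end opposite to $y_e$.

The terms in $N^5$ and $N^4$ cancel in $\Delta$, so $\Delta=O(N^2)$. We have $\mathit{Cut}=\sum_{e\in J}g_e$. Moreover, *Br* is $N^{12}$ times the second sum of (E3), up to $O(N^{11})$. Hence $\Psi=mTN^{13}-C_0N^{12}+O(N^{11})$, and (E4) holds.

**From an ordering to a packing.** Assume (E4). Up to reversal, the special vertex is on the right of $h$. Set $s_e=1$ if $x_e,h,y_e$ appear in this order, $s_e=-1$ if they appear in the reverse order, and $s_e=0$ otherwise. Up to an integer multiple of $N^5$,

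$$\Delta=2N^4\Big(\sum_es_ec_e-mT\Big)+O(N^2).$$

Since (E4) gives $\Delta^2=O(N^7)$, we get $\sum_es_ec_e=mT$. Also $\mathit{Cut}\ge\sum_e|s_e|g_e$, so (E4) gives $\sum_e|s_e|c_e\le mT$. Thus no $s_e$ is negative. Let $J=\{e:s_e=1\}$.

Take distinct $e,e'\in J$, with $x_{e'}$ nearer to $h$ than $x_e$. Then $x_{e'}$ lies between $x_e$ and $y_e$, so it breaks an edge of the path of $e$. This break weighs at least

$$g_ep(x_{e'})\ge c_ec_{e'}\min(\lambda_e,\lambda_{e'})N^{12}-O(N^{11}).$$

The same argument applies to $y_e,y_{e'}$, with $\mu$ in place of $\lambda$. All these breaks are distinct. By (E3),

$$\Psi\ge mTN^{13}+(\tfrac12D(J)-C_0)N^{12}-O(N^{11}).$$

Together with (E4), this forces $D(J)=0$. □

### D. The Five Remaining Families

These families share one reduction. An orientation of an edge-weighted multigraph is *balanced* if the entering and leaving weights agree at every node. Finding one is known as the Circulating Orientation problem [3]. We need the following form of its hardness.

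**Lemma 3**: *From a Packing instance, one can build in polynomial time a loopless multigraph with polynomially bounded positive integer weights $c_e$ such that:*

1. *a balanced orientation exists if, and only if, a packing exists;*
2. *at any node, signs $s_e$ on the incident edges with $\sum s_ec_e=0$ also satisfy $\sum s_e=0$.*

**Proof**: The nodes are the items, the bins, and two nodes $o,o'$. Join item $i$ to each bin with weight $w_i$, and to $o$ with weight $(m-2)w_i$. Join each bin to $o'$ with weight $(m-2)T$. Join $o$ to $o'$ with weight $(m-2)mT$.

Up to reversal, the last edge leaves $o$. Balance at $o$ and $o'$ then means that all other edges at $o$ enter it, and all other edges at $o'$ leave it. Balance at an item means that exactly one of its edges is directed to a bin. If a bin receives weight $y$ from the items, its balance reads $(m-2)T+y=mT-y$, that is, $y=T$. This proves property 1 for this graph.

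Now let $C$ exceed the total edge weight. Replace each edge of weight $w$ by two parallel edges of weights $C+w$ and $C$. A signed sum at a node vanishes only if its multiple of $C$ and its remaining part both vanish. This gives property 2. Property 1 is preserved, since the second copy of each edge may be directed against the first. □

Number the nodes $\nu=1,2,\dots$ and the edges $e=1,2,\dots$ of this multigraph. From now on, an index $i=(\nu,e)$ is an incidence between a node and an edge. Set

$$a_i=N^3+\nu,\qquad b_i=c_eN^7+eN^2,\qquad A=\sum_i a_i,\qquad B=\sum_i b_i.$$

A sign vector $s=(s_i)$ is *node-balanced* if $\sum_{e\ni\nu}s_{(\nu,e)}c_e=0$ for all $\nu$. It is *edge-balanced* if the two incidences of each edge have opposite signs. By Lemma 3, some $s$ has both properties exactly when a packing exists. Put

$$\phi_{ij}=a_ia_j\min(b_i,b_j)+b_ib_j\min(a_i,a_j),\qquad \Phi(s)=\sum_{i,j}s_is_j\phi_{ij}.$$

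**Lemma 4**: *Let $R(s)$ satisfy $R(s)\ge-O(N^{13})$ for all $s$, and $|R(s)|=O(N^7)$ for node-balanced $s$. Then $\min_s(\Phi(s)+R(s))<N^8$ if, and only if, a packing exists.*

**Proof**: Writing each minimum as a sum of indicators gives

$$\Phi(s)=\sum_{t\ge1}(X_t^2+Y_t^2),\qquad X_t=\sum_{i:\,b_i\ge t}s_ia_i,\qquad Y_t=\sum_{i:\,a_i\ge t}s_ib_i.$$

*Case 1*: $s$ has both properties. Then $X_t=O(1)$, and it is nonzero for only $O(N^7)$ values of $t$. Likewise $Y_t=O(N^2)$, and it is nonzero for only $O(N^3)$ values. So $\Phi+R=O(N^7)$.

*Case 2*: balance fails at a node $\nu$. For $t=N^3+\nu$, we have $|Y_t-Y_{t+1}|\ge N^7-O(N^2)$. So $\Phi\ge N^{14}/3$ and $\Phi+R\ge N^8$.

*Case 3*: $s$ is node-balanced but not edge-balanced. The $b$-values of distinct edges are distinct multiples of $N^2$. Let $b$ be the largest value of an edge whose two signs agree. For the $N^2$ integers $t\in(b-N^2,b]$, we have $|X_t|=2N^3+O(1)$. So $\Phi\ge3N^8$ and $\Phi+R\ge N^8$. □

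**The five graphs.** For each incidence $i$, take vertices $u_i,v_i$ of weights $a_i,b_i$, with the adjacencies of the family considered. Set

$$W=A(A+B)^2,\qquad H=\lceil 4W/N^{10}\rceil=O(N^7).$$

Add one or two *hubs* of weight $H$, with exactly the neighbours given in Table 2. Each graph obtained is an induced subgraph of a member of its family. In the table,

$$\alpha=\sum_i s_ia_i,\qquad\beta=\sum_i s_ib_i,\qquad\gamma=\sum_i s_ia_ib_i.$$

| Family | Hubs | Neighbours of a hub | $R(s)$ |
|---|---|---|---|
| thin spider | $h$ | all $u_i$ | $0$ |
| subdivided star | $h$ | all $u_i$ | $H\alpha^2$ |
| prism | $h$ | all $v_i$ | $-(B+H)\alpha^2$ |
| cocktail party | $h$ | all $u_i$ and $v_i$ | $-2\alpha\gamma$ |
| thick spider | $h,h'$ | all $u_i$ | $A\beta^2-2\beta\gamma$ |

Table 2: Hubs and remainder terms.

Each of these functions $R$ satisfies the hypotheses of Lemma 4. For node-balanced $s$, property 2 of Lemma 3 gives $\alpha=0$, while summing node by node gives $\beta=O(N^2)$ and $\gamma=O(N^5)$. For arbitrary $s$, the first four functions are $O(N^{13})$ in absolute value. For the fifth, $\gamma=N^3\beta+O(N^7)$ and $A\ge3N^3$, so

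$$R\ge N^3\beta^2-O(N^7)|\beta|\ge-O(N^{11}).$$

**Lemma 5**: *For each of the five graphs, $4\min_\sigma\mathrm{Viol}(\sigma)=\mathrm{const}+\min_s(\Phi(s)+R(s))$.*

**Proof**: A triple of $v$-vertices is never violated. So the violated triples without a hub weigh at most $W$ in total.

Consider first the four graphs with one hub. A violated triple $\{h,u_i,v_j\}$ weighs at least $HN^{10}$. All other violated triples together weigh at most $W+HA^2<HN^{10}$. Orderings which violate no triple $\{h,u_i,v_j\}$ exist, and are described in Cases 1 and 2. Every optimal ordering is therefore one of them. The sorting steps below are instances of Smith's rule [19].

*Case 1: thin spider, subdivided star, prism.* The condition means that $u_i$ and $v_i$ lie on the same side $s_i$ of $h$, and that on each side all neighbours of $h$ are nearer to $h$ than all its non-neighbours. Each side thus consists of a $u$-block and a $v$-block. Every $s$ is possible.

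If $s_i\ne s_j$, neither of the edges $u_iv_i,u_jv_j$ passes over an end of the other. If $s_i=s_j$, exactly one passes over the $u$-end of the other, and exactly one passes over the $v$-end of the other. These two breaks weigh at least $\phi_{ij}$. Equality holds for all pairs at once if, within each block, vertices with heavier partners are placed nearer to the other block of the same side.

The breaks of the remaining edges weigh:

- const, for the thin spider;
- $H\sum_{i<j,\ s_i=s_j}a_ia_j$, for the subdivided star;
- $\mathrm{const}+(B+H)\sum_{i<j,\ s_i\ne s_j}a_ia_j$, for the prism.

We conclude by (E2).

*Case 2: cocktail party graph.* The condition means that $u_i$ and $v_i$ lie on opposite sides of $h$. Let $s_i$ be the side of $u_i$. There are no anti-forks, and each fork consists of a root and a pair $u_i,v_i$.

The violated forks therefore correspond to the pairs $y,z$ lying on one side of $h$. If $y$ is the nearer to $h$ and $y'$ is its partner, the fork is $\{z,y,y'\}$ and weighs $p(y)p(z)p(y')$. Sorting each side by partner weight, nondecreasing away from $h$, minimizes all these terms at once.

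Two indices $i,j$ then contribute $\phi_{ij}$ if $s_i=s_j$. Otherwise they contribute $a_ia_j(b_i+b_j)$, since every $a$-value is less than every $b$-value. We conclude by (E2).

*Case 3: thick spider.* A violated fork $\{h,h',u_i\}$ weighs at least $H^2N^3\ge4HAB$. All other violated triples together weigh at most $W+2HAB<4HAB$. So an optimal ordering has all $u_i$ between $h$ and $h'$.

For $i\ne j$, exactly one of the forks $\{h,u_i,v_j\}$ and $\{h',u_i,v_j\}$ is then violated, which contributes a constant. One of the anti-forks $\{h,u_i,v_i\}$ and $\{h',u_i,v_i\}$ is violated exactly when $v_i$ lies between the hubs. This would cost at least $HN^{10}>W$. So each $v_i$ lies outside the hubs, on a side which we call $s_i$. Every $s$ is possible.

It remains to count triples without a hub. For indices $i\neq j$ with $s_i=s_j$:

- all forks $\{u_k,v_i,v_j\}$, $k\ne i,j$, are violated, with total weight $b_ib_j(A-a_i-a_j)$;
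- exactly one of $\{u_i,v_i,v_j\}$, $\{u_j,v_i,v_j\}$ is violated, and so is exactly one of $\{u_i,u_j,v_i\}$, $\{u_i,u_j,v_j\}$, with total weight at least $\phi_{ij}$.

These bounds are attained together as follows. Sort each $v$-block with $a_i$ nondecreasing outwards. Between the hubs, first place the $u_i$ whose partner is on the right, by nonincreasing $b_i$. Then place the others, by nondecreasing $b_i$. In this ordering, none of the listed triples is violated when $s_i\neq s_j$. We conclude by (E2). □

Lemmas 4 and 5 prove hardness for these five families. With Subsections A, B and C, this completes the proof of Theorem 3. □

## VI. A dichotomy for LAP

**Theorem 4**: *Let $\mathcal C$ be a closed class which omits some path and some co-chain graph. If $\kappa$ is bounded on the connected members of $\mathcal C$, then LAP is polynomial on $\mathcal C$. Otherwise $\mathcal C$ contains one of the eight hard families, and LAP is NP-complete on $\mathcal C$.*

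**Proof**: The first case is Theorem 1. In the second, $\mathcal C$ contains one of the ten families by Theorem 2. The hypothesis rules out paths and half co-chain graphs, so Theorem 3 applies. □

**Corollary 1**: *LAP is NP-complete on unit circular-arc graphs, even on co-bipartite ones.*

**Proof**: On a circle of length $2k$, take the arcs of length $k-\frac12$ starting at the $2k$ integer points. Two of them are disjoint exactly when their starting points are opposite. So cocktail party graphs are unit circular-arc graphs, and they are co-bipartite. Both properties survive deleting and repeating arcs. We apply Theorem 3. □

**Remarks**:

1. The four-vertex path is also a co-chain graph. So Theorem 4 applies, in particular, to every closed class of cographs.
2. Unless P = NP, neither exclusion can be dropped from Theorem 4. The smallest closed class containing all paths omits a co-chain graph, and the co-chain graphs form a closed class which omits a path. In both classes, $\kappa$ is unbounded on connected members. Both consist of unit interval graphs, on which LAP is polynomial [17, 18].

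## VII. The case of interval graphs: linking Max Cut and Cutwidth

A graph is *trivially perfect* if it has an interval model in which any two intervals are nested or disjoint. Such graphs are also cographs.

Our reduction uses cliques of graded sizes, which a good ordering must place in pairs around its centre. Forcing a layout by graded weights is in the spirit of the reduction of Monien and Sudborough for edge-weighted trees [16].

**Theorem 5**: *Cutwidth is NP-complete on trivially perfect graphs, and hence on interval graphs and on cographs.*

**Proof**: Membership in NP is clear. We reduce from unweighted Max Cut, which is NP-complete [10]. Let $F$ be a graph with edges $e_1,\dots,e_q$ and no isolated vertex, and let $0\le k\le q$. The question is whether $F$ has a cut with at least $k$ edges.

**Construction.** Set $\rho=2q+1$, and take $N$ even. Set $\varepsilon_j=q$ for $j\le q$, $\varepsilon_{q+1}=0$, and

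$$n_j=N-2\rho j-2\varepsilon_j\qquad(1\le j\le q+1).$$

A *block of level $j$* is a clique with $n_j$ vertices. The graph $G$ consists of:

- the vertices of $F$, taken as an independent set;
- for each edge $e_j$ and each end $x$ of $e_j$, a block of level $j$ completely joined to $x$, which we call a block *of* $x$;
- one *central* block, of level $q+1$;
- a clique $U$ of $\rho$ vertices, adjacent to all other vertices.

Represent the blocks by pairwise disjoint intervals, repeated once per vertex, with the blocks of each $x$ next to each other. Let the interval of $x$ cover exactly its blocks, and let the intervals of $U$ cover everything. This shows that $G$ is trivially perfect.

Put

$$Z_0=N^2/4-\rho N/2,\qquad Z=Z_0+(q-k+\tfrac12)N.$$

For $1\le d,j\le q+1$, we have

$$n_j^2/4+\rho(d-\tfrac12)N=Z_0+\big(\rho(d-j)-\varepsilon_j\big)N+O(1).\tag{E5}$$

We show that $G$ has cutwidth at most $Z$ if, and only if, $F$ has a cut with at least $k$ edges.

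**From a cut to an ordering.** Call the two sides of the cut left and right. Arrange the blocks consecutively, with levels

$$1,2,\dots,q,\ q+1,\ q,\dots,2,1.$$

For a cut edge, put the block of each end on the side of that end. For an uncut edge, use either of the two placements. At most $q-k$ blocks then lie on the side opposite to their vertex.

Insert each vertex $y\in U\cup V(F)$ so that half of its neighbours in blocks lie on each side of it. This may put $y$ inside a block. For every prefix, the number of crossing edges between $y$ and the blocks is now the smaller of its numbers of block neighbours inside and outside the prefix.

Consider any prefix. For some $j$ and some $0\le t\le n_j$, the block vertices in the prefix, or those in its complement, form $j-1$ whole blocks and $t$ vertices of a block of level $j$. The crossing edges inside blocks, or between $U$ and the blocks, number at most

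$$t(n_j-t)+\rho\big((j-1)N+t\big)\le\frac{(n_j+\rho)^2}{4}+\rho(j-1)N=Z_0-\varepsilon_jN+O(1).$$

There are $O(1)$ edges inside $U\cup V(F)$. At most half of the edges between $V(F)$ and the blocks cross, so at most $qN$ of them. For $j\le q$, the total is thus at most $Z_0+O(1)\le Z$.

For $j=q+1$, the prefix separates the left blocks from the right blocks. Each vertex of $F$ contributes at most $N$ times the number of its blocks on the side opposite to its own. The total is at most $Z_0+(q-k)N+O(1)\le Z$.

**From an ordering to a cut.** Take any ordering of width at most $Z$. Its blocks need not be consecutive. For each block $K$, let $P_K$ be the shortest prefix containing half of $K$. These prefixes are distinct. Rank the blocks from $1$ to $2q+1$ by increasing $|P_K|$. If $K$ has rank $i$, define its *depth* as $d=\min(i,2q+2-i)$.

Fix $K$, with level $j$ and depth $d$. The set $P_K$ contains at least half of each block of smaller rank, and less than half of each block of larger rank. Form $P'_K$ by completing the former blocks and removing the latter.

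This does not increase the number of crossing edges. Indeed, treating a block of size $b$ moves $t\le b/2$ vertices. It removes $t(b-t)\ge tb/2$ crossing edges and creates at most $t(\rho+1)$, while $b/2\ge\rho+1$ for large $N$.

The set $P'_K$ cuts $n_j^2/4$ edges of $K$. Each vertex of $U$ has at least $(d-\frac12)N-O(1)$ block neighbours on each side of it. By (E5), these two kinds of edges contribute at least

$$Z_0+\big(\rho(d-j)-\varepsilon_j\big)N-O(1).\tag{E6}$$

If $d>j$, this is at least $Z_0+(q+1)N-O(1)>Z$, which is impossible. So no block has a depth greater than its level. The depths and the levels form the same multiset, hence every depth equals the corresponding level. The central block therefore has the middle rank, and each edge of $F$ has one block of smaller rank and one of larger rank.

For $x\in V(F)$, let $l_x$ and $r_x$ count the blocks of $x$ ranked before and after the central block. Take for $K$ the central block, and add to (E6) the crossing edges between $V(F)$ and the blocks. We get

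$$Z\ge Z_0+N\sum_x\min(l_x,r_x)-O(1),$$

so that $\sum_x\min(l_x,r_x)\le q-k$.

Put $x$ on the left if $l_x\ge r_x$, and on the right otherwise. Exactly $\sum_x\min(l_x,r_x)$ blocks lie on the side opposite to their vertex. Each uncut edge of $F$ owns one such block, because its two blocks are on different sides. Hence at most $q-k$ edges are uncut. □

## VIII. Conclusion

On closed classes which omit some path and some co-chain graph, the vertex cover number of the reduced components decides the complexity of LAP, and eight families account for all the hard cases. One of these families shows that, unless P = NP, exact polynomial solvability does not extend from unit interval graphs to unit circular-arc graphs. Cutwidth is NP-complete already for intervals which are pairwise nested or disjoint.

Our theorems do not classify the closed classes which contain all paths or all co-chain graphs but none of the hard families. They also leave open the corresponding dichotomy for Cutwidth.

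## References

1. Atminas A., Lozin V., Razgon I. (2012): Linear time algorithm for computing a small biclique in graphs without long induced paths, *Proc. SWAT 2012*.
2. Balogh J., Bollobás B. (2005): Unavoidable traces of set systems, *Combinatorica* 25, pp. 633-643.
3. Bodlaender H.L., Cornelissen G., van der Wegen M. (2022): Problems hard for treewidth but easy for stable gonality, *Proc. WG 2022*.
4. Chung F.R.K. (1984): On optimal linear arrangements of trees, *Computers & Mathematics with Applications* 10, pp. 43-60.
5. Cohen J., Fomin F., Heggernes P., Kratsch D., Kucherov G. (2006): Optimal linear arrangement of interval graphs, *Proc. MFCS 2006*, pp. 267-279.
6. Das A., Needleman J. (2026): Maximum linear arrangement is NP complete on bipartite graphs, arXiv:2610.12613.
7. Fellows M.R., Hermelin D., Rosamond F., Shachnai H. (2016): Tractable parameterizations for the minimum linear arrangement problem, *ACM Transactions on Computation Theory* 8.
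8. Galvin F., Rival I., Sands B. (1982): A Ramsey-type theorem for traceable graphs, *Journal of Combinatorial Theory B* 33, pp. 7-16.
9. Garey M.R., Johnson D.S. (1979): *Computers and Intractability*, Freeman.
10. Garey M.R., Johnson D.S., Stockmeyer L. (1976): Some simplified NP-complete graph problems, *Theoretical Computer Science* 1, pp. 237-267.
11. Gorzny J., Buss J.F. (2019): Imbalance, cutwidth, and the structure of optimal orderings, *Proc. COCOON 2019*, pp. 219-231.
12. Heggernes P., Lokshtanov D., Mihai R., Papadopoulos C. (2011): Cutwidth of split graphs and threshold graphs, *SIAM Journal on Discrete Mathematics* 25, pp. 1418-1437.
13. Jacobsen K. et al. (2026): Parameterized complexity of cutwidth and imbalance, arXiv:2612.15461.
14. Lozin V. (2018): Graph parameters and Ramsey theory, *Proc. IWOCA 2017*.
15. Misra N., Mittal H. (2021): Imbalance parameterized by twin cover revisited, *Theoretical Computer Science* 895.
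16. Monien B., Sudborough I.H. (1988): Min Cut is NP-complete for edge weighted trees, *Theoretical Computer Science* 58, pp. 209-229.
17. Quilliot A., Rebaine D. (2014): Exact and approximation algorithms for linear arrangement problems, *Proc. FedCSIS 2014*, pp. 493-500, DOI: 10.15439/2014F50.
18. Safro I. (2006): The minimum linear arrangement problem on proper interval graphs, arXiv:cs/0608008.
19. Smith W.E. (1956): Various optimizers for single-stage production, *Naval Research Logistics Quarterly* 3, pp. 59-66.
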